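# Sharp Control-Rate Bounds for Adaptive Systems with Closed-loop Reference Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the worst-case control rate of an adaptive system with a closed-loop reference model depends on the feedback gain $\ell$ and the effective learning rate $\rho$. The setting is a disturbance-free single-input linear plant with accessible state and matched uncertainty, a projection-based adaptive law, and commands of bounded magnitude and rate. Let $\lambda=\sigma+\ell$, where $\sigma$ is the stability margin of the reference model. The control rate is shown to be $O(1+\sqrt{\lambda/\rho}+\sqrt\rho/\lambda^2)$ at all times for a start from rest, and after an initial interval of explicit order for any bounded initial data. If the uncertainty set contains an exponentially unstable plant, this order is attained from rest, so the rate stays bounded exactly when $\lambda\lesssim\rho\lesssim\lambda^4$. Under the same hypothesis, the worst case over all bounded initial data has order $\rho+\sqrt{\lambda/\rho}$.

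## I. Introduction

Fast adaptation improves tracking, but it can demand control signals that no actuator can follow. Tuning an adaptive system therefore requires knowing how the rate $\dot u$ of the control input depends on the design gains.

Classical adaptive systems use an *Open-loop Reference Model* (ORM) [1]. A *Closed-loop Reference Model* (CRM) also receives the model following error through a gain $\ell$, which damps the oscillations caused by adaptation [2]–[5]. There are then two design parameters: $\ell$ and an effective learning rate $\rho$.

Gibson, Annaswamy and Lavretsky [5, Sec. III-D] bounded $|\dot u|$ on three successive time intervals, for sufficiently large $\ell$. Their bound on the middle interval, whose length is unknown, contains the terms $\sqrt\rho$ and $\ell^2/\sqrt\rho$. It is thus of order at least $\ell$ for every $\rho$. They also described a water-bed effect, supported by upper bounds and simulation. In [6] the same authors sharpened the state estimate and bounded the $\mathcal L_2$ norms of the parameter derivatives under a tuning that corresponds to $\rho\asymp\ell$. Stepanyan and Krishnakumar [3], [4] treated the control error as a second-order system and were led by its damping to the tuning $\rho\asymp\ell^2$. A tracking bound for a related architecture appears in [7]. These works give upper bounds and sufficient tunings. To our knowledge, the actual order of the worst-case control rate has not been determined.

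We determine that order for the controller of [5], without modifying it. The contributions are:

(i) upper bounds on $|\dot u|$ for every plant order, every $\ell\ge0$ and every $\rho>0$, including trajectories on which the projection is active;

(ii) matching lower bounds for three classes of initial conditions, and at arbitrarily late times when the input vector is not an eigenvector of the reference model matrix;

(iii) the order of the smallest $\ell$ that meets a small tracking tolerance and a sufficiently large rate limit from rest.

For slow learning, the lower bounds in (ii) assume that the uncertainty set contains an exponentially unstable plant. One consequence of (i) is that $\rho$ may grow like $\ell^4$, far beyond critical damping, while the control rate from rest stays bounded.

Section II describes the adaptive system. Section III contains the upper bounds. Section IV contains the lower bounds and their consequences for tuning. Section V concludes, and the proofs are in the appendices.

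## II. The CRM-Adaptive System

The plant, controller and reference model are

$$\dot x=A_px+bu,\qquad u=\theta^Tx+r,\tag{1}$$

$$\dot x_m=A_mx_m+br+\ell e,\qquad e=x-x_m.\tag{2}$$

Here $x\in\mathbb R^n$, $b\ne0$ is known, $A_m$ is Hurwitz and $\ell\ge0$. The ORM state $x_m^o$ solves (2) with $\ell=0$ and $x_m^o(0)=x_m(0)$. The true tracking error is $e^o=x-x_m^o$. We write $|\cdot|$ for the Euclidean norm and $s_+=\max\{s,0\}$.

**Assumption 1.** $A_m=A_p+b\theta^{*T}$ with $|\theta^*|\le\vartheta$, where $\vartheta>0$ is known.

With $\tilde\theta=\theta-\theta^*$, the error satisfies

$$\dot e=(A_m-\ell I)e+bw,\qquad w=\tilde\theta^Tx.\tag{3}$$

### A. Projection Algorithm

Let $P$ solve $(A_m-\ell I)^TP+P(A_m-\ell I)=-I$. For an adaptation gain $\gamma>0$, put $G=\gamma P$ and $z=b^TGe$. The adaptive law of [5], with the projection of [8] written out, is

$$\dot\theta=-zx-f_+\,(-z\nu^Tx)_+\,\nu,\qquad f=\frac{|\theta|^2-\vartheta^2}{2\varepsilon\vartheta+\varepsilon^2},\quad \nu=\frac{\theta}{|\theta|}.\tag{4}$$

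Here $\varepsilon>0$, and the last term of $\dot\theta$ is zero when $f\le0$. We normalize $f$ to equal one at $|\theta|=\vartheta+\varepsilon$; the denominator is printed with $-\varepsilon^2$ in [5]. The projection is called *active* when $f>0$ and $z\nu^Tx<0$.

**Assumption 2.** For given $x_0,r_0,r_1>0$, the initial data satisfy $|x(0)|,|x_m(0)|\le x_0$ and $|\theta(0)|\le\vartheta+\varepsilon$. The command $r$ is continuously differentiable on $[0,\infty)$, with $|r|\le r_0$ and $|\dot r|\le r_1$.

A trajectory is *admissible* if Assumptions 1 and 2 hold.

### B. Free Design Parameters

Let $-\sigma<0$ be the largest real part of an eigenvalue of $A_m$. Define

$$\lambda=\sigma+\ell,\qquad \rho=\gamma/\lambda,\qquad X=1+\sqrt{\lambda/\rho}.\tag{5}$$

Thus $\rho$ is the effective learning rate of [5].

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A_m,b,\vartheta,\varepsilon,x_0,r_0,r_1$, and never on $\ell$, $\rho$, time or the trajectory. The same holds for the constants implied by $O(\cdot)$. We write $\alpha\asymp\beta$ for $c\beta\le\alpha\le C\beta$. The inequality $\lambda\ge\sigma$ is used without comment.

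### C. Stability of the Adaptive System

The following facts are from [5].

**Lemma 1.** *The eigenvalues of $P$ lie in $[c/\lambda,C/\lambda]$. Admissible trajectories exist for all $t\ge0$ and satisfy $|\theta|\le\vartheta+\varepsilon$. The function $V=e^TPe+|\tilde\theta|^2/\gamma$ satisfies*

$$\dot V\le-|e|^2,\qquad \lambda V(t)\le C\big(|e(0)|^2\exp(-c\lambda t)+1/\rho\big).\tag{6}$$

*Proof:* See Appendix A.

## III. Transient Performance of CRM-Adaptive Systems

We first collect estimates on the state and the errors, and then bound the control rate.

### A. Bounds on $x(t)$, $e(t)$ and $e^o(t)$

**Lemma 2.** *Every admissible trajectory satisfies*

$$|x|+|\dot x|\le CX,\tag{7}$$

$$|e(t)|\le C|e(0)|\exp(-c\lambda t)+C\min\Big\{\frac1{\sqrt\rho},\ \frac{|x(t)|+X/\lambda}{\lambda}\Big\}.\tag{8}$$

*If $e(0)=0$, then also*

$$|e^o|\le C\sqrt{\lambda/\rho},\tag{9}$$

$$|\theta(t)-\theta(0)|\le C\frac\rho\lambda\int_0^t|x|^2.\tag{10}$$

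*Proof:* See Appendix A. The argument for (7) is that of [6], and (9) is from [5].

### B. Bound on $\dot u(t)$

**Definition 1.** Let

$$R=1+\sqrt{\frac\lambda\rho}+\frac{\sqrt\rho}{\lambda^2},\qquad \tau_*=\frac{\log(2+\rho)}{\lambda}+\min\Big\{1,\Big(\frac\lambda\rho\Big)^{1/3}\Big\}.$$

**Theorem 3.** *There are constants $c,C,C_*$ such that, for all $\ell\ge0$ and $\rho>0$, every admissible trajectory has the following properties.*

*(i) For all $t\ge0$,*

$$|\dot u(t)|\le C\Big(X+\min\{\rho/\lambda,\sqrt\rho\}+\rho|e(0)|\exp(-c\lambda t)\Big).$$

*(ii) For all $t\ge C_*\tau_*$, $|\dot u(t)|\le CR$.*

*(iii) If $x(0)=x_m(0)=0$, then $|\dot u(t)|\le CR$ for all $t\ge0$.*

*Proof:* See Appendix B.

**Remark 1.** Part (i) follows quickly from Lemma 2. Parts (ii) and (iii) are the main results. At $\rho=\lambda^4$, the middle-interval bound of [5] and the bound in (i) are both of order at least $\lambda^2$, whereas $R\asymp1$.

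**Remark 2.** The fourth power has the following interpretation. The adaptive loop is an oscillator with frequency of order $\sqrt\rho\,|x|$ and damping coefficient $\lambda$. At full amplitude it contributes about $\sqrt\rho\,|x|^2$ to $\dot u$. When $\rho$ is large, it can be strongly excited only while $|x|$ is of order $1/\lambda$ or less. This produces the term $\sqrt\rho/\lambda^2$.

## IV. Worst-Case Performance

### A. Exact Orders

**Definition 2.** For fixed gains, $J_{\rm all}$ is the supremum of $|\dot u(t)|$ over $t\ge0$ and all admissible trajectories. Three variants restrict this supremum:

- $J_{\rm match}$ to trajectories with $x_m(0)=x(0)$;
- $J_{\rm rest}$ to trajectories with $x_m(0)=x(0)=0$;
- $J_T$ to times $t\ge T$.

The next assumption is needed only when $\rho<\lambda$.

**Assumption 3.** For some $|\theta^*|\le\vartheta$, the matrix $A_m-b\theta^{*T}$ has an eigenvalue with positive real part.

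**Theorem 4.** *Uniformly over $\ell\ge0$ and $\rho\ge\lambda$,*

$$J_{\rm all}\asymp\rho+\sqrt{\lambda/\rho},\qquad J_{\rm match}\asymp\sqrt{\lambda/\rho}+\min\{\rho/\lambda,\sqrt\rho\},\qquad J_{\rm rest}\asymp R.$$

*Under Assumption 3, these relations hold uniformly over all $\ell\ge0$ and $\rho>0$. The order of $J_{\rm all}$ is unchanged if one requires $x_m(0)=0$, as in [5].*

*Proof:* See Appendix C.

Waiting longer does not improve Theorem 3(ii).

**Theorem 5.** *Suppose that $b$ is not an eigenvector of $A_m$. Then $J_T\asymp R$, uniformly over $\ell\ge0$, $\rho\ge\lambda$ and $T\ge C_*\tau_*$. Under Assumption 3, the restriction $\rho\ge\lambda$ can be dropped.*

*Proof:* See Appendix D.

The hypothesis on $b$ holds for every controllable pair $(A_m,b)$ with $n\ge2$.

### B. Comparison of CRM and ORM-Adaptive Systems

Let $D$ be the supremum of $|e^o(t)|$ over $t\ge0$ and all admissible trajectories with $x(0)=x_m(0)=0$.

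**Proposition 6.** *For all $\ell\ge0$ and $\rho>0$,*

$$c\min\{1,\sqrt{\lambda/\rho}\}\le D\le C\sqrt{\lambda/\rho}.$$

*Proof:* See Appendix E.

**Corollary 7.** *There are constants $d_0,J_0>0$ with the following property. For $0<d\le d_0$ and $J\ge J_0$, the infimum of those $\lambda\ge\sigma$ for which some $\rho$ gives $D\le d$ and $J_{\rm rest}\le J$ is of order $\max\{1,(dJ)^{-2/3}\}$.*

*Proof:* If $d_0$ is small, $D\le d$ forces $\rho\ge\lambda$. Theorem 4 and Proposition 6 then give $dJ\ge DJ_{\rm rest}\ge c\lambda^{-3/2}$. Conversely, $\rho=C\lambda/d^2$ gives $D\le d$ and $J_{\rm rest}\le C(1+\lambda^{-3/2}/d)$. This is at most $J$ when $J_0$ is large and $\lambda\ge C(dJ)^{-2/3}$. ∎

With an ORM, accuracy $d$ therefore costs a control rate of order $1/d$. A CRM achieves the same accuracy from rest under a fixed rate limit, with $\ell\asymp d^{-2/3}$ and $\rho\asymp\ell^4$. By Proposition 6, the tuning $\rho\asymp\ell^2$ needs $\ell$ of order $d^{-2}$, and the tuning $\rho\asymp\ell$ keeps $D$ bounded away from zero.

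### C. Water-Bed Effect

Under Assumption 3, Theorem 4 identifies the best learning rates for each $\ell$, up to constant factors.

| Initial data | Order of the least worst-case rate | Learning rates attaining that order |
|---|---|---|
| arbitrary | $\lambda^{1/3}$ | $\rho\asymp\lambda^{1/3}$ |
| $x_m(0)=x(0)$ | $1$ | $\rho\asymp\lambda$ |
| $x_m(0)=x(0)=0$ | $1$ | $c\lambda\le\rho\le C\lambda^4$ |

The first row shows that the water-bed effect is a property of the system and not only of its upper bounds. When the initial error may be nonzero, no choice of $\rho$ keeps the worst-case control rate bounded as $\ell\to\infty$.

## V. Conclusion

For the projection-based CRM controller of [5], with an uncertainty set containing an exponentially unstable plant, the worst-case control rate has been found up to constant factors for all gains. From rest it is bounded precisely in the range $\lambda\lesssim\rho\lesssim\lambda^4$, and the upper end of that range gives the best order of tracking error. The constants have not been optimized, and disturbances are not covered. The exact late-time order when $b$ is an eigenvector of $A_m$ is not determined here, although Theorem 3(ii) still applies in that case.

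## References

[1] K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice Hall, 1989.

[2] E. Lavretsky, "Adaptive output feedback design using asymptotic properties of LQG/LTR controllers," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[3] V. Stepanyan and K. Krishnakumar, "MRAC revisited: Guaranteed performance with reference model modification," *Proc. American Control Conference*, 2010.

[4] V. Stepanyan and K. Krishnakumar, "Adaptive control with reference model modification," *J. Guidance, Control, and Dynamics*, vol. 35, 2012.

[5] T. E. Gibson, A. M. Annaswamy and E. Lavretsky, "Adaptive systems with closed-loop reference models: Stability, robustness and transient performance," arXiv:1201.4897, 2012.

[6] T. E. Gibson, A. M. Annaswamy and E. Lavretsky, "On adaptive control with closed-loop reference models: Transients, oscillations, and peaking," *IEEE Access*, vol. 1, 2013; arXiv:1304.7278.

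[7] T. Yucelen, G. De La Torre and E. N. Johnson, "Improving transient performance of adaptive control architectures using frequency-limited system error dynamics," arXiv:1309.6693, 2013.

[8] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Trans. Automat. Control*, vol. 37, 1992.

[9] C. Zener, "Non-adiabatic crossing of energy levels," *Proc. Roy. Soc. London A*, vol. 137, 1932.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* We have $v^TPv=\int_0^\infty\exp(-2\ell t)|\exp(A_mt)v|^2dt$ and

$$\exp(-\|A_m\|t)|v|\le|\exp(A_mt)v|\le C\exp(-\sigma t/2)|v|.$$

These give the bounds on $P$.

The closed-loop vector field is locally Lipschitz, and $\nu^T\dot\theta\le0$ whenever $f\ge1$. Hence $|\theta|\le\vartheta+\varepsilon$. It follows that solutions are global and that $|x(t)|\le C\exp(Ct)$.

When $f>0$, we have $\nu^T\tilde\theta\ge|\theta|-\vartheta>0$. So (4) gives $\tilde\theta^T\dot\theta\le-zw$ at all times. With $\tilde\theta_{\max}=2\vartheta+\varepsilon$,

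$$\dot V\le-|e|^2\le-c\lambda\big(V-\tilde\theta_{\max}^2/\gamma\big).$$

Integration gives $V(t)\le\exp(-c\lambda t)\,e(0)^TPe(0)+\tilde\theta_{\max}^2/\gamma$, which proves (6). ∎

*Proof of Lemma 2:* By (6), $|e(t)|\le C|e(0)|\exp(-c\lambda t)+C\rho^{-1/2}\le CX$. On $[0,1]$ we have $|x|\le C$, so $|x_m(1)|\le CX$. For $t\ge1$, equation (2), the Cauchy–Schwarz inequality and $\int_1^\infty|e|^2\le V(1)$ give

$$|x_m(t)|\le C\big(X+\ell\sqrt{V(1)}\big).$$

By (6), $\ell^2V(1)\le C(\lambda\exp(-c\lambda)+\lambda/\rho)\le CX^2$. This bounds $x$, and (1) then bounds $\dot x$, proving (7).

Variation of constants in (3) gives

$$|e(t)|\le C|e(0)|\exp(-\lambda t/2)+C\int_0^t\exp(-\lambda(t-s)/2)\,|x(s)|\,ds.\tag{11}$$

Inserting $|x(s)|\le|x(t)|+CX(t-s)$ completes the proof of (8).

Now let $e(0)=0$. Then $|x_m-x_m^o|\le C\ell\sqrt{V(0)}\le C\sqrt{\lambda/\rho}$, and (9) follows. By (11) and Young's convolution inequality, $\|e\|_{L_2[0,t]}\le C\lambda^{-1}\|x\|_{L_2[0,t]}$. Since $|\dot\theta|\le|z||x|\le C\rho|e||x|$, we obtain (10). ∎

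## Appendix B: Proof of Theorem 3

The following notation is used in all remaining proofs:

$$\xi=|x|,\quad \hat x=x/\xi,\quad k=b^TGb\asymp\rho,\quad \Pi=I-bb^TG/k,\quad y=\xi^2z,\quad g=\tilde\theta^T\dot x.$$

Note that $\Pi b=0$ and $\|\Pi\|\le C$. Let $\mu=1-f(\nu^T\hat x)^2$ when the projection is active, and $\mu=1$ otherwise. Then $0\le\mu\le1$ and $x^T\dot\theta=-\mu y$, so

$$\dot u=-\mu y+\theta^T\dot x+\dot r,\qquad \dot w=g-\mu y.\tag{12}$$

In particular $|\dot u|\le|y|+CX$.

### A. Part (i), and the case $\rho\le\lambda$

Insert (8) into $|y|\le C\rho\xi^2|e|$. The second term of (8) contributes at most $CX^2\min\{\sqrt\rho,\rho X/\lambda\}$. This is at most $CX$ if $\rho\le\lambda$, and at most $C\min\{\sqrt\rho,\rho/\lambda\}$ if $\rho\ge\lambda$.

The first term contributes $C\rho\xi^2|e(0)|\exp(-c\lambda t)$. There are three cases.

- If $\rho\ge\lambda$, then $\xi\le C$.
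- If $\lambda$ exceeds a large constant $\lambda_0$, the factor $\xi^2\le C\exp(Ct)$ is absorbed by halving $c$.
- If $\rho\le\lambda\le\lambda_0$, then $\rho\xi^2\le C$ by (7).

This proves (i). For $\rho\le\lambda$, parts (ii) and (iii) follow from (i).

For the rest of this appendix let $\rho\ge\lambda$. Then $\xi$, $|\dot x|$ and $|g|$ are at most $C$. It suffices to prove that $|y|\le CB$ at the stated times, where $B=1+\sqrt\rho/\lambda^2$.

### B. Two properties of the projection

**Lemma 8.** *(a) Almost everywhere on $\{\xi>0\}$,*

$$\tfrac{d}{dt}\big(\tfrac12\mu y^2\big)\le\mu y\dot y+y^2|\dot{\hat x}|.$$

*(b) Let $\mu_0=(\varepsilon/(4\tilde\theta_{\max}))^2$. If $\mu\le\mu_0$, then $|w|\ge\varepsilon\xi/2$ and $wy<0$.*

*Proof:* (a) Write $\mu y^2=y^2-f_+S^2$ with $S=(-y\nu^T\hat x)_+$. The locally Lipschitz function $f_+S^2$ vanishes when the projection is inactive, so its derivative vanishes at almost all such times. When the projection is active, (4) gives

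$$\nu^T\dot\theta=-(1-f)z\nu^Tx\ge0,\qquad -y\dot\nu^T\hat x=\frac{yz\xi}{|\theta|}\big(1-(\nu^T\hat x)^2\big)\ge0.$$

The first inequality says that $\dot f\ge0$. Dropping these two nonnegative contributions,

$$\tfrac{d}{dt}\big(\tfrac12fS^2\big)\ge fS\big(-\dot y\,\nu^T\hat x-y\,\nu^T\dot{\hat x}\big)\ge(1-\mu)y\dot y-y^2|\dot{\hat x}|.$$

(b) Here the projection is active and $f(\nu^T\hat x)^2\ge1-\mu_0\ge3/4$. Also $\nu^T\tilde\theta\ge|\theta|-\vartheta\ge f\varepsilon$. Decompose

$$w/\xi=(\nu^T\hat x)(\nu^T\tilde\theta)+\tilde\theta^T(I-\nu\nu^T)\hat x.$$

The first term has the sign of $\nu^Tx$ and magnitude at least $3\varepsilon/4$. The second has magnitude at most $\tilde\theta_{\max}\sqrt{\mu_0}=\varepsilon/4$. Since $y\nu^Tx<0$, both claims follow. ∎

### C. A priori estimates

Put $t_1=0$ if $e(0)=0$. Otherwise put $t_1=C\log(2+\rho)/\lambda$, with $C$ so large that the exponential in (8) is at most $(2+\rho)^{-2}$ at $t_1$. From now on $t\ge t_1$, so that

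$$|e|\le C\min\{\rho^{-1/2},(\xi+1/\lambda)/\lambda\}.\tag{13}$$

Define

$$Y=k\xi^2\Pi e,\qquad W=(y^2+|Y|^2)^{1/2},\qquad \omega=\sqrt k\,\xi,\qquad Q=\omega^2w^2+W^2,$$

$$\beta=\frac{\omega^2}{\lambda^2+\omega^2},\qquad \kappa=\lambda\beta,\qquad \delta=\max\{1/\lambda,(\lambda/\rho)^{1/3}\}.$$

Since $k\xi^2e=by+Y$, we have $W\asymp\rho\xi^2|e|$. Where $\xi>0$, equation (3) and the bounds $\xi,|\dot\xi|\le C$ give

$$\dot y=-\lambda y+\omega^2w+O(W/\xi),\qquad \dot Y=-\lambda Y+O(W/\xi).\tag{14}$$

Moreover $|\dot\theta|\le|y|/\xi$ and $\ddot x=A_m\dot x+b(\dot r+g-\mu y)$. Hence

$$|\dot g|\le C(1+|y|/\xi),\qquad |\dot{\hat x}|+\frac{|\dot\omega|}\omega+\frac{|\dot\beta|}\beta\le\frac C\xi.\tag{15}$$

Next, $|w|\le C\xi$ and $\sqrt\beta\,\omega\xi\asymp\min\{\sqrt\rho\,\xi^2,\rho\xi^3/\lambda\}$. With (13), this yields

$$W+\sqrt\beta\,\omega|w|\le C\sqrt\beta\,\omega\xi\qquad\text{if }\xi\ge1/\lambda.\tag{16}$$

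For any $K\ge1$ it also yields

$$W+\sqrt\beta\,\omega|w|\le CK^3\min\{\sqrt\rho\,\delta^2,\rho\delta^3/\lambda\}\le CK^3B\qquad\text{if }\xi\le K\delta.\tag{17}$$

For $\xi\ge1/\lambda$ we claim that

$$y^2\le C(\mu y^2+\beta\omega^2w^2),\qquad \kappa\lambda wy\le\tfrac12\kappa\omega^2w^2+\frac{\lambda\mu y^2}{2\mu_0}.\tag{18}$$

If $\mu>\mu_0$, the first inequality is immediate, and the second follows from Young's inequality and $\kappa\lambda^2/\omega^2\le\lambda$. If $\mu\le\mu_0$, the first follows from (16) and Lemma 8(b), and the left side of the second is negative.

### D. A Lyapunov function

We use an oscillator energy with the usual small cross term. It is corrected by $-gy$ to cancel the large forcing term $\omega^2wg$:

$$H=\tfrac12\big(\omega^2w^2+\mu y^2+|Y|^2\big)-gy-a\kappa wy+C_0.$$

By (18) and $\kappa\le\omega/2$, we can fix a small $a>0$ and a large $C_0$ such that $H\asymp Q+1$ for $\xi\ge1/\lambda$. We also require $a(1+1/(2\mu_0))\le1/2$. The upper bound $H\le C(Q+1)$ holds for all $\xi$.

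Let $\xi\ge1/\lambda$, and let $\mathcal R$ denote any term that is $O((Q+1)/\xi)$. By (12), (14), (15) and Lemma 8(a), almost everywhere,

$$\begin{aligned}
\tfrac d{dt}\big(\tfrac12\omega^2w^2\big)&=\omega^2w(g-\mu y)+\mathcal R,\\
\tfrac d{dt}\big(\tfrac12\mu y^2+\tfrac12|Y|^2\big)&\le-\lambda\mu y^2+\mu y\,\omega^2w-\lambda|Y|^2+\mathcal R,\\
\tfrac d{dt}(-gy)&=\lambda gy-g\,\omega^2w+\mathcal R,\\
\tfrac d{dt}(-\kappa wy)&=-\kappa\omega^2w^2+\kappa\lambda wy+\kappa\mu y^2-\kappa gy+\mathcal R.
\end{aligned}$$

Add the first three lines to $a$ times the fourth. Using $\kappa\le\lambda$ and the second inequality in (18),

$$\dot H\le-\tfrac\lambda2\mu y^2-\tfrac a2\lambda\beta\omega^2w^2-\lambda|Y|^2+C\lambda|y|+\mathcal R.$$

By the first inequality in (18), the first two terms sum to at most $-c\lambda(y^2+\beta\omega^2w^2)$. Young's inequality applied to $C\lambda|y|$ then gives $\dot H\le-c\kappa Q+C\lambda+\mathcal R$. The locally Lipschitz function $U=\beta H$ therefore satisfies

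$$\dot U\le-c\kappa U+C\kappa+CU/\xi.$$

We have $\kappa\asymp\min\{\lambda,\rho\xi^2/\lambda\}$, so $\kappa\xi\ge cK$ whenever $\xi\ge K\delta$. No constant so far depends on $K$. Fix $K$ large enough that

$$\dot U\le-c\kappa U+C\kappa,\qquad \dot W\le-\tfrac\lambda2W+\omega^2|w|\qquad\text{a.e. on }\{\xi\ge K\delta\}.\tag{19}$$

The second inequality comes from (14) and $\lambda\xi\ge K$.

### E. Parts (ii) and (iii)

Choose a large constant $C_1\ge1$. By (17), $U>C_1B^2$ implies $\xi>K\delta$. In that case $\rho\xi^3/\lambda\ge1$, and (16) gives $U\le C\rho^2\xi^6/\lambda^2$. Equivalently, $\rho\xi^2/\lambda\ge c(\rho U/\lambda)^{1/3}$. So (19) implies

$$\dot U\le-c\min\{\lambda,(\rho U/\lambda)^{1/3}\}\,U\qquad\text{a.e. on }\{U>C_1B^2\}.$$

By (13), $U(t_1)\le C\rho$. Hence $U\le C_1B^2$ for all $t\ge t_2$, for some $t_2\ge t_1$ with

$$t_2-t_1\le C\int_1^{C\rho}\Big(\frac1{\lambda s}+\frac{(\lambda/\rho)^{1/3}}{s^{4/3}}\Big)ds\le C\tau_*.$$

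For $t\ge t_2$ there are three cases.

- If $\xi\le K\delta$, then $W\le CB$ by (17).
- If $\xi>K\delta$ and $\omega\ge\lambda$, then $\beta\ge1/2$ and $\beta Q\le CB^2$. Again $W\le CB$.
- If $\xi>K\delta$ and $\omega<\lambda$, then $\beta\ge\omega^2/(2\lambda^2)$, so $\omega^2|w|\le C\lambda B$. By (19), $\dot W\le-\lambda W/2+C\lambda B$.

Thus, for a suitable constant $C_2$, we have $\dot W\le-\lambda W/4$ almost everywhere on $\{t\ge t_2:W>C_2B\}$. Since $W(t_2)\le C\sqrt\rho$, it follows that $|y|\le W\le C_2B$ for $t\ge t_2+C\log(2+\rho)/\lambda$. This proves (ii).

From rest, $t_1=0$ and $U(0)=W(0)=0$. Neither threshold is then ever exceeded, which proves (iii). ∎

## Appendix C: Proof of Theorem 4

The upper bounds follow from Theorem 3, since each of the three asserted orders is bounded below by a positive constant. For the lower bounds, note that $J_{\rm rest}\le J_{\rm match}\le J_{\rm all}$. We produce each term separately.

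### A. The terms $1$ and $\rho$

Starting from rest with $\theta^*=\theta(0)=0$ gives $u=r$. Hence

$$J_{\rm rest}\ge r_1,\qquad J_T\ge r_1\quad\text{for all }T.\tag{20}$$

With $\theta(0)=0$, $x_m(0)=0$, $x(0)=x_0b/|b|$ and $r=0$, equation (12) gives $|\dot u(0)|=kx_0^3/|b|$. Thus $J_{\rm all}\ge c\rho$.

### B. The term $\sqrt{\lambda/\rho}$

By (20), we may assume that $\rho/\lambda$ is below any fixed constant. Take the plant of Assumption 3, starting from rest with $\theta(0)=0$.

Split $x=(x_{\rm u},x_{\rm s})$ according to the eigenvalues of $A_p$ with positive and nonpositive real part. Let $A_{\rm u},A_{\rm s}$ be the corresponding blocks; the second may be absent. In suitable coordinates, and for some $a_0>0$,

$$v^TA_{\rm u}v\ge2a_0|v|^2,\qquad v^TA_{\rm s}v\le a_0|v|^2.$$

Put $F=|x_{\rm u}|^2-|x_{\rm s}|^2$. There is a constant $\eta>0$ such that $r=0$, $|\theta|\le\eta$ and $F>0$ together imply

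$$\dot F\ge c\xi^2,\qquad \dot F\ge cF,\qquad |\dot x_{\rm u}|\ge a_0|x_{\rm u}|.\tag{21}$$

The component $b_{\rm u}$ is nonzero, because $A_p+b\theta^{*T}$ is Hurwitz. So we can fix an admissible pulse $r$, supported in $(0,1)$, for which the solution of $\dot x=A_px+br$ from rest has $x_{\rm u}(1)\ne0$. That solution has $F>0$ at some time $t_0\ge1$.

For the adaptive system, (10) gives $\theta=O(\rho/\lambda)$ on $[0,t_0]$. Thus it too has $F(t_0)>0$, and $|\theta|<\eta$ on $[0,t_0]$, when $\rho/\lambda$ is small. Since $x$ is bounded, (21) forces $|\theta|$ to reach $\eta$ at a first time $t'>t_0$. By (10) and (21),

$$\eta\le C\frac\rho\lambda\big(1+F(t')\big).$$

Hence $|\dot x_{\rm u}(t')|\ge c\sqrt{\lambda/\rho}$. Finally, $\dot x_{\rm u}$ is a bounded solution of $\ddot x_{\rm u}=A_{\rm u}\dot x_{\rm u}+b_{\rm u}\dot u$, so

$$\dot x_{\rm u}(t')=-\int_{t'}^\infty\exp(A_{\rm u}(t'-s))\,b_{\rm u}\dot u(s)\,ds.$$

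Therefore $J_{\rm rest}\ge c\sqrt{\lambda/\rho}$. Delaying the pulse gives the same bound for every $J_T$.

### C. The term $\min\{\rho/\lambda,\sqrt\rho\}$

By (20), only $\rho\ge\lambda$ remains to be considered. In the rest of this appendix and in Appendix D we take

$$\rho\ge\lambda,\qquad\theta^*=0,\qquad e(0)=0,\qquad|\theta(0)|=\vartheta.\tag{22}$$

Then $e^TGe+|\theta|^2\le\vartheta^2$ by (6), so the projection is never active. Consequently

$$\dot u=-y+O(1),\qquad \dot w=-y+O(1),\qquad \dot z=kw+O(\lambda\rho|e|).\tag{23}$$

Let $r=0$ and $x(0)=x_m(0)=x_0\theta(0)/\vartheta$. By (11), $|e|\le Ct$. Then (23) gives

$$w=\vartheta x_0+O(t+\rho t^2),\qquad \dot z=kw+O(\lambda\rho t).$$

Take $t'=c_1\min\{1/\lambda,\rho^{-1/2}\}$ with $c_1$ a small constant. On $[0,t']$ we have $\dot z\ge c\rho$ and $\xi\ge x_0/2$. Hence $J_{\rm match}\ge c\min\{\rho/\lambda,\sqrt\rho\}-C$. The bound (20) removes the additive constant.

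### D. The term $\sqrt\rho/\lambda^2$

Under (22), and for $\xi>0$, put $p=\theta^T\hat x$ and

$$E=e^TGe+p^2=z^2/k+p^2+(\Pi e)^TG\,\Pi e.$$

Differentiation gives $\dot E=-\gamma|e|^2+2p\,\theta^T\dot{\hat x}$, and $\gamma|e|^2\le C\lambda E$. Suppose that $x\ne0$ on $[t,t']$, and let $\Phi=\vartheta\int_t^{t'}|\dot{\hat x}|$. Then

$$\exp(-C\lambda(t'-t))\sqrt{E(t)}-\Phi\le\sqrt{E(t')}\le\sqrt{E(t)}+\Phi.\tag{24}$$

**Lemma 9.** *Consider a sequence of gains and admissible trajectories satisfying (22) and*

$$\rho/\lambda^4\to\infty,\qquad \sup_{t\ge0}|\dot u|=o(\sqrt\rho/\lambda^2).\tag{25}$$

*Suppose that, on a fixed interval $[0,t_0]$, $x$ converges uniformly to a function with finitely many zeros. Then, for each fixed $c_1>0$, $E\to0$ uniformly on $\{t\in[0,t_0]:\xi(t)\ge c_1/\lambda\}$.*

*Proof:* By (23), $M=1+\sup|y|=o(\sqrt k/\lambda^2)$. Take $t$ in the stated set and put $\Delta=1/(\sqrt k\,\xi(t))$. Both $\Delta/\xi(t)$ and $\lambda\Delta$ tend to zero uniformly. On $[t,t+\Delta]$ we therefore have $\xi\ge\xi(t)/2$ and

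$$\frac{|z|}{\sqrt k}\le\frac{4M}{\sqrt k\,\xi(t)^2}=o(1).$$

By (23), $\dot z=kw+O(\lambda\sqrt k)$ and $|\dot w|\le CM$. Integrate the first relation over $[t,t+\Delta]$ and divide by $\sqrt k$. Since $k|w(t)|\Delta=\sqrt k\,|p(t)|$,

$$|p(t)|\le o(1)+C\lambda\Delta+\frac{CM}{\sqrt k\,\xi(t)^2}=o(1).$$

For the last term of $E$, use $\frac d{dt}\Pi e=-\ell\Pi e+\Pi A_m(\Pi e+bz/k)$. Gronwall's inequality gives, on $[0,t_0]$,

$$\sqrt k\,|\Pi e|\le C\exp(Ct_0)\int_0^{t_0}\frac{|z|}{\sqrt k}.$$

The integrand is at most $\vartheta$. It is also at most $M/(\sqrt k\,\xi^2)$, which tends to zero at all but finitely many times. Dominated convergence finishes the proof. ∎

Suppose now that no constant $c>0$ satisfies $J_{\rm rest}\ge c\sqrt\rho/\lambda^2$ for all gains. By (20), there is then a sequence of gains along which (25) holds for all trajectories from rest.

Choose $r\equiv r_0$ and $\theta(0)=\vartheta b/|b|$. Uniformly in the gains, $\dot x=br_0+O(t)$ and $x=br_0t+O(t^2)$. So on a fixed interval $(0,t_0]$ we have $\xi\ge ct$ and $|\dot{\hat x}|\le C$. Also $E(0^+)=\vartheta^2$. For a small constant $c_1$, (24) gives $\sqrt{E(c_1/\lambda)}\ge\vartheta/2$.

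By (9), $x$ converges uniformly to $x_m^o$, which does not vanish on $(0,t_0]$. Lemma 9 thus gives $E(c_1/\lambda)\to0$, a contradiction. ∎

## Appendix D: Proof of Theorem 5

By Theorem 3(ii), (20) and Appendix C-B, it remains to show that $J_T\ge c\sqrt\rho/\lambda^2$ for all $T$. Suppose not. By (20), there is a sequence of gains and times $T$ with $\rho/\lambda^4\to\infty$ and $J_T=o(\sqrt\rho/\lambda^2)$.

We steer $x$ from an equilibrium so that it narrowly misses the origin. The equations near the origin have the form of an avoided level crossing [9]. The last step below is the classical first-order calculation for such a crossing.

### A. The maneuver

Let $\mathcal C$ be the controllable subspace of $(A_m,b)$. Its dimension $n_c$ is at least two. In controller canonical coordinates on $\mathcal C$, each smooth scalar function $q$ defines a solution $(q,\dot q,\dots,q^{(n_c-1)})$ of $\dot x=A_mx+br$. The input $r$ equals $q^{(n_c)}$ plus a linear combination of lower derivatives.

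Choose $q$ constant for $t\le0$, positive for $t<1$, equal to a positive multiple of $(1-t)^{n_c}$ near $t=1$, and zero for $t\ge2$. Call the resulting pair $(\bar x,\bar r)$. Scale it so that $|\bar x(0)|\le x_0$, $|\bar r|\le r_0/2$ and $|\dot{\bar r}|\le r_1/2$. Then $\bar x\ne0$ for $t<1$, and

$$\bar x(1+s)=sv_0+O(s^2),\qquad v_0=b\,\bar r(1)\ne0.$$

The unit vector $\bar n=\bar x/|\bar x|$ extends smoothly to $[0,1]$. Choose $\bar\psi(0)\in\mathcal C$ of length $\vartheta$ and orthogonal to $\bar n(0)$, and solve

$$\dot{\bar\psi}=-\bar n\,\dot{\bar n}^T\bar\psi.$$

The solution stays in $\mathcal C$, stays orthogonal to $\bar n$, and keeps its length. So $\bar\psi(1)=\vartheta v$ for a unit vector $v\in\mathcal C$ orthogonal to $b$. Using a second function $q$, fix a smooth solution pair $(x^1,r^1)$, supported in $(0,2)$, with $x^1(1)=v$.

Fix a large number $N$, and put

$$\alpha=N^{-3},\qquad s_0=N^{-4},\qquad h=k^{-1/4}.$$

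Below, the constants $c,C$ do not depend on $N$, and $o(\cdot)$ refers to the sequence of gains with $N$ fixed. Take

$$\theta^*=0,\qquad\theta(0)=\bar\psi(0),\qquad x(0)=x_m(0)=\bar x(0),\qquad r=\bar r+\alpha hr^1.$$

Far enough along the sequence, these data are admissible and satisfy (22). Since $w(0)=0$ and $e(0)=0$, the initial state is an equilibrium for the constant command $\bar r(0)$. The maneuver can therefore be delayed by $T$. Hence $\sup_{t\ge0}|\dot u|\le J_T$, and (25) holds.

We have $\lambda h\to0$ and $\sqrt{\lambda/\rho}=o(h)$. So (9) shows that $x\to\bar x$ uniformly and that

$$x(1+s)=sv_0+\alpha hv+O(s^2)+o(h),\qquad|s|\le s_0.\tag{26}$$

In particular, Lemma 9 applies on $[0,1+s_0]$.

### B. Before and after the crossing

For $Nh\le|s|\le s_0$, (26) gives $\xi\ge c|s|$ and $\operatorname{dist}(x,\mathbb Rb)\le C(s^2+\alpha h)$. We also have

$$\dot{\hat x}=\xi^{-1}(I-\hat x\hat x^T)\big(A_mx+b(r+w)\big),\qquad |(I-\hat x\hat x^T)b|=\frac{|b|\operatorname{dist}(x,\mathbb Rb)}{\xi}.$$

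Thus $|\dot{\hat x}|\le C(1+\alpha h/s^2)$. Since $\alpha/N=s_0$,

$$\int_{Nh\le|s|\le s_0}|\dot{\hat x}(1+s)|\,ds\le Cs_0.\tag{27}$$

Let $s_1=s_0\sigma/\lambda$, so that eventually $Nh<s_1\le s_0$. Lemma 9 gives $E(1\pm s_1)\to0$. Apply the upper bound of (24) on $[1-s_1,1-Nh]$ and the lower bound on $[1+Nh,1+s_1]$. This gives

$$\sqrt{E(1\pm Nh)}\le Cs_0+o(1).\tag{28}$$

Next, the vector $\psi=\theta-p\hat x$ satisfies

$$\dot\psi=-\hat x\,\dot{\hat x}^T\psi-p\,\dot{\hat x},$$

because $\dot\theta$ is parallel to $x$. On $[0,1-s_0]$, Lemma 9 gives $p\to0$ uniformly. Hence $w\to0$, $\dot x\to\dot{\bar x}$ and $\psi\to\bar\psi$ uniformly there.

On $[1-s_0,1-Nh]$, $\psi$ changes by at most $Cs_0$, by (27). Also $|\bar\psi(1-s_0)-\vartheta v|\le Cs_0$. Together with the bound on $p$ from (28), this yields

$$|\theta(1-Nh)-\vartheta v|\le Cs_0+o(1).\tag{29}$$

### C. The crossing

Set $t=1+h\tau$ with $|\tau|\le N$, and let primes denote $d/d\tau$. Put $Z=z/\sqrt k$, so that $|Z|\le\vartheta$. By (4), (23) and (26), uniformly in $\tau$,

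$$\theta'=-Z(\tau v_0+\alpha v)+o(1),\qquad Z'=\theta^T(\tau v_0+\alpha v)+o(1).$$

Since $v\perp v_0$, the first equation and (29) give $v^T\theta=\vartheta+O(\alpha N)+o(1)$. Let $m=|v_0|$ and $\zeta=Z+i\,\theta^Tv_0/m$. Then

$$\zeta'=-im\tau\zeta+\alpha\vartheta+O(\alpha^2N)+o(1).\tag{30}$$

At $\tau=\pm N$, (26) gives $\hat x=\pm v_0/m+O(s_0)+o(1)$. So (28) implies $|\zeta(\pm N)|\le Cs_0+o(1)$.

Multiply (30) by $\exp(im\tau^2/2)$ and integrate over $[-N,N]$. Dividing by $\alpha$ and passing to the limit along the sequence, we obtain

$$\vartheta\,\Big|\int_{-N}^N\exp(im\tau^2/2)\,d\tau\Big|\le C\Big(\frac{s_0}\alpha+\alpha N^2\Big)=\frac{2C}N.$$

As $N\to\infty$, the left side tends to $\vartheta\sqrt{2\pi/m}>0$, by the Fresnel integral. This is a contradiction for large $N$. ∎

## Appendix E: Proof of Proposition 6

The upper bound is (9). For the lower bound, start from rest with $\theta^*=0$ and $\theta(0)=\vartheta b/|b|$. Apply the constant command $r=c_1\min\{1,\sqrt{\lambda/\rho}\}$, where $0<c_1\le r_0$.

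On $[0,1]$ we have $|x|\le Cr$, so (10) gives $|\theta-\theta(0)|\le Cc_1^2$. By Gronwall's inequality, $x/r$ is within $Cc_1^2$ of the unit step response of $(A_m+b\theta(0)^T,b)$ on $[0,1]$. The function $x_m^o/r$ is the unit step response of $(A_m,b)$.

These two step responses do not depend on the gains. They are distinct, since their second derivatives at $t=0$ differ by $\vartheta|b|\,b$. For a small constant $c_1$, it follows that $\sup_{[0,1]}|e^o|\ge cr$. ∎
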